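# Efficient index estimation at quantile levels near zero or one for longitudinal single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** Normal limits for the index coefficients of longitudinal single-index quantile models have been derived at a fixed level $\tau$. We allow $\tau$ to tend to zero, or by symmetry to one, as the number $n$ of subjects grows. Let $N=n\tau$, let $d\ge2$ be the smoothness of the link, and let $L$ be the ratio of its slope to the local scale of the errors. We assume boundedly many visits, bounded covariates with a bounded density, and locally Lipschitz error densities. After rescaling, these densities and the covariance of the quantile scores must have nondegenerate limits. We construct an estimator that needs neither $L$ nor a covariance model. It is asymptotically normal and efficient whenever $N\to\infty$ and $L$ lies between $N^{-1/2}$ and $N^{d/2-1/4}$, with margins of a power of $\log N$. Over this class of models, both exponents are optimal and $N\to\infty$ is necessary. When $L$ is of constant order, every level with $n\tau\to\infty$ is covered.

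**Keywords** Intermediate quantiles · Longitudinal data · Quantile regression · Semiparametric efficiency · Single-index models

## 1 Introduction

A single-index model lets a response depend nonlinearly on several covariates while requiring only one univariate function to be estimated. In longitudinal studies, repeated measurements on a subject are dependent, and weighting by their covariance improves precision (Liang and Zeger 1986). Interest often centers on unusually low or high responses, whose determinants may differ from those of typical responses. This calls for a theory that stays valid when the quantile level is close to zero or one.

Much is known at a fixed level. For independent data, Ma and He (2016) studied profile spline estimation, Luo et al. (2014) derived efficient scores for conditional quantiles, and Luo et al. (to appear) constructed locally efficient estimators. Chen and Pouzo (2009) treated efficiency in general conditional moment models with nonsmooth residuals. For longitudinal data, Zhao et al. (2017) used working correlation matrices. Lv and Guo (2019) modeled the covariance of the quantile scores by a modified Cholesky decomposition. Their main result, Theorem 4, states a root-$n$ normal limit for the index coefficients. It requires a correct covariance model and weights involving the error densities. It also requires the score covariance to have eigenvalues bounded away from zero. Each score has variance $\tau(1-\tau)$, so this excludes $\tau\to0$.

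Less is known in the tails. Chernozhukov (2005) proved that linear regression quantiles are asymptotically normal when $\tau\to0$ and $n\tau\to\infty$. Xu et al. (2022) estimated extreme quantiles in a tail single-index model, starting from a root-$n$ estimator of the index. Aghbalou et al. (2024) estimated tail directions by inverse regression under a linearity condition on the covariates. We know of no result, even for independent data, that determines the levels at which the index can be estimated efficiently when the link is unknown.

This paper determines those levels up to logarithmic factors, for boundedly many visits, continuous bounded covariates, and the regularity conditions (C1)–(C5) of the Appendix. Firstly, we obtain the efficient normal limit throughout the range (2) below, which contains the fixed-level case. The estimator uses no model for the covariance or the densities and no tail index. The design density and the conditional means of the covariates need not be smooth. Secondly, we prove that the exponents in (2) cannot be improved over the same class. In particular, the parametric condition $n\tau\to\infty$ is not always sufficient. Thirdly, we translate (2) into explicit ranges of $\tau$ for common error laws. The construction is theoretical: its first step is a large search, and we make no computational or finite-sample claims.

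Section 2 gives the model and an initial estimator. Section 3 estimates the within-subject covariance and the densities. Section 4 contains the efficient estimator and the main theorem. Section 5 gives the lower bounds, and Sect. 6 gives examples. The conditions and proofs are in the Appendix.

## 2 Initial estimation under the independent structure

We observe independent and identically distributed subjects with

$$Y_{ij}=g_0(X_{ij}^T\beta_0)+\varepsilon_{ij},\qquad P(\varepsilon_{ij}<0\mid W_i)=\tau,\qquad i\le n,\ j\le m_i. \tag{1}$$

Here $W_i$ collects $m_i$, the covariates $X_{ij}\in\mathbb R^p$ with $p\ge2$, and the visit times. We often drop the subscript $i$. The law of $W$ is fixed, whereas $\tau$, $g_0$, $\beta_0$ and the error law may depend on $n$. Replacing $Y$ by $-Y$ if necessary, we take $\tau\le1/2$.

The vector $\beta_0$ lies in the set $\Theta$ of unit vectors with positive first component. Write $\vartheta$ for the other $p-1$ components of $\beta$, and $J_\vartheta=\partial\beta/\partial\vartheta^T$. Let $\psi(e)=\tau-I(e<0)$, applied componentwise, and put

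$$\Sigma(W)=\operatorname{Cov}\{\psi(\varepsilon)\mid W\},\qquad \Lambda(W)=\operatorname{diag}\{f_j(0\mid W)\},\qquad \mu(A)=E\sum_{j\le m}I(X_j\in A),$$

where $f_j$ is the conditional density of $\varepsilon_j$.

The *local scale* $a$ of the errors is a number such that $f_j\asymp\tau/a$ on $[-a,a]$; see (C3). The *slope* of the link is $\lambda=\{\int g_0'(x^T\beta_0)^2d\mu\}^{1/2}$. Define

$$N=n\tau,\qquad \ell=\log N,\qquad L=\lambda/a .$$

The link has $d\ge2$ derivatives. The statistician knows an integer $q\ge d$, but not $d$, $a$ or $\lambda$. Our positive results hold in the range

$$N\to\infty,\qquad N^{-1/2}\ell^{\kappa}\le L\le N^{d/2-1/4}\ell^{-\kappa},\qquad \kappa=(2q+1)(q+3). \tag{2}$$

The logarithms involve $N$ rather than $n$, so $N$ may diverge arbitrarily slowly.

Split the subjects into ten equal folds, discarding at most nine subjects. Let $\mathbb P_l$ denote $\tau^{-1}$ times the average over fold $l$. A function $b(x)$ is identified with the vector $(b(X_1),\dots,b(X_m))^T$. If a step below is undefined, its output is arbitrary; this will have probability tending to zero.

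### 2.1 Estimation of $\beta_0$, $g_0(\cdot)$ and $g_0'(\cdot)$

For $k$ a power of two, a *$k$-bin* is an interval $[l/k,(l+1)/k)\subset[-1,1)$ with $l$ an integer. Let $\mathcal S_k$ consist of the functions that are polynomials of degree less than $q$ on each $k$-bin. Let $\mathcal N\subset\Theta$ be an $N^{-q}$-net whose size is polynomial in $N$.

We say that $(\beta,s)\in\mathcal N\times\mathcal S_k$ *passes at scale $k$* if

$$\Big|\mathbb P_1\sum_j I(X_j\in A)\,\psi\{Y_j-s(X_j^T\beta)\}\Big|$$

is at most

(a) $\ell\sqrt{k/N}$, whenever $A$ or its complement is $\{x:s(x^T\beta)>s_1(x^T\beta_1)\}$ for some $(\beta_1,s_1)\in\mathcal N\times\mathcal S_k$;

(b) $\ell/\sqrt{Nk}$, whenever $A=\{x:x^T\beta\in I\}$ for an interval $I$ inside one $k$-bin.

Take the smallest power of two $\tilde K\le\sqrt N$ for which some pair in $\mathcal N\times\mathcal S_{\tilde K}$ passes at all scales $k\in[\tilde K,\sqrt N]$. Let $(\tilde\beta,\tilde g)$ be such a pair, and let $\tilde g'$ be the binwise derivative.

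The sets in (a) follow Yatracos (1985). Choosing the simplest fit that meets multiresolution constraints follows Davies and Kovac (2001), and sign constraints were used by Dümbgen and Johns (2004). Signs are convenient here because they do not involve $a$.

### 2.2 Trimming

Let $M$ be the power of two in $[N^{5/8},2N^{5/8})$. Call a $k$-bin $I$ with $k\le M$ *light* if the average of $\sum_jI(X_j^T\tilde\beta\in I)$ over fold 1 is below $1/(k\ell)$. Put $\chi(x)=1$ if $x^T\tilde\beta$ lies in no light bin, and $\chi(x)=0$ otherwise. Define

$$V=\{\chi(x)s(x^T\tilde\beta):s\in\mathcal S_M\}.$$

### 2.3 Asymptotic properties

Let $K$ be a power of two with $K\asymp(NL^2)^{1/(2d+1)}$, and let $\rho=\sqrt{K/N}$. These quantities appear only in the analysis.

**Theorem 1** *Assume (C1)–(C5) and (2). With probability tending to one, $|\tilde\beta-\beta_0|\le C\ell\rho/L$ and $\mu(\chi=0)\le3/\ell$, and for all $|x|<1$ with $\chi(x)=1$,*

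$$|\tilde g(x^T\tilde\beta)-g_0(x^T\beta_0)|\le Ca\ell^{q+1}\rho,\qquad |\tilde g'(x^T\tilde\beta)-g_0'(x^T\beta_0)|\le C\lambda\ell^{q+1}/K .$$

## 3 Estimating the within-subject covariance matrix and the densities

Let $\tilde\varepsilon_j=Y_j-\tilde g(X_j^T\tilde\beta)$. Let $h$ be the $\lceil N^{3/4}\rceil$th smallest value of $|\tilde\varepsilon_{ij}|$ among the observations in fold 2 with $\chi(X_{ij})=1$. Define

$$R=\big(\chi(X_j)\psi(\tilde\varepsilon_j)\big)_{j\le m},\qquad D=\operatorname{diag}\Big\{\frac{\chi(X_j)I(|\tilde\varepsilon_j|\le h)}{2h}\Big\}.$$

The entries of $D$ are the kernel weights of Powell (1991).

Fix a strictly refining sequence of finite partitions of the range of $W$ that generates the Borel sets, with $m$ constant on each cell. Use the last partition having at most $\ell$ cells. Call a subject *complete* if $\chi(X_j)=1$ for all $j$.

Consider a cell whose complete subjects make up at least a fraction $\ell^{-2}$ of fold 3. On it, let $\hat\Lambda$ and $\hat\Sigma$ be the averages of $D$ and $RR^T$ over those subjects. On the other cells, put $\hat\Lambda=\tau h^{-1}N^{-1/4}I$ and $\hat\Sigma=\tau I$.

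**Theorem 2** *Assume (C1)–(C5) and (2). With probability tending to one, $h\asymp aN^{-1/4}$, and the eigenvalues of $a\hat\Lambda/\tau$ and $\hat\Sigma/\tau$ lie in a fixed compact subset of $(0,\infty)$. Moreover, as functions of $W$, both $a(\hat\Lambda-\Lambda)/\tau$ and $(\hat\Sigma-\Sigma)/\tau$ have $L_2$ norm $o_p(1)$.*

When $\tau\to0$, the limit of $\Sigma/\tau$ is the matrix of conditional lower tail dependence coefficients between visits.

## 4 Efficient estimating equations for the index coefficients

Let $\dot Q$ be the $m\times(p-1)$ matrix with rows $g_0'(X_j^T\beta_0)X_j^TJ_{\vartheta_0}$, and let $\Omega=\Lambda\Sigma^{-1}\Lambda$. Let $\mathcal R_\beta$ be the space of functions of $x^T\beta$ in $L_2(\mu)$. Project each column of $\dot Q$ on $\mathcal R_{\beta_0}$ in the inner product $E(b_1^T\Omega b_2)$, and call the result $u^*$. Define

$$H^*=\Sigma^{-1}\Lambda(\dot Q-u^*),\qquad \mathcal I=E\{(\dot Q-u^*)^T\Omega(\dot Q-u^*)\}.$$

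At a fixed level, this is the usual efficient information of a conditional moment model (Chamberlain 1992; Ai and Chen 2003). Wang et al. (2005) used the analogous projection for clustered mean regression.

### 4.1 The algorithm

Let $Z$ have rows $\chi(X_j)\tilde g'(X_j^T\tilde\beta)X_j^TJ_{\tilde\vartheta}$, and put $\hat\Omega=\hat\Lambda\hat\Sigma^{-1}\hat\Lambda$. Steps 1 and 2 act column by column.

*Step 1* Minimize $\mathbb P_4(Z-u)^T\hat\Omega(Z-u)$ over $u\in V$ to obtain $\hat u$. Set
$$H_0=\operatorname{diag}\{\chi(X_j)\}\,\hat\Sigma^{-1}\hat\Lambda(Z-\hat u).$$

*Step 2* For $t=1,\dots,5$, set $H_t=H_{t-1}-w_t$, where $w_t\in V$ solves
$$\mathbb P_4\,b^TDw_t=\mathbb P_{4+t}\,b^TDH_{t-1}\quad\text{for all }b\in V.$$

*Step 3* Solve the linear equations
$$\mathbb P_{10}H_5^T\{R-DZ(\vartheta-\tilde\vartheta)\}=0,$$
and put $\hat{\mathcal I}=\tau\,\mathbb P_{10}H_5^TDZ$.

*Step 4* Repeat the whole construction for the ten cyclic shifts of the folds. Let $\hat\vartheta$ be the average of the ten solutions, and $\hat\beta$ the corresponding unit vector.

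*Remark 1* Near the upper end of (2), the initial fit has error close to $aN^{-1/4}$. The instrument must therefore be orthogonal to that error to within a factor $N^{-1/4}$. Our bound for a single empirical projection on $V$ is too weak for this, and Step 2 reduces the bias geometrically. Combining undersmoothing with separate folds is an idea of Newey and Robins (2018).

### 4.2 Asymptotic properties

**Theorem 3** *Assume (C1)–(C5) and (2). Then $n\mathcal I/(NL^2)$ has a positive definite limit, and*

$$(n\mathcal I)^{1/2}(\hat\vartheta-\vartheta_0)=T_n+o_p(1),\qquad T_n=(n\mathcal I)^{-1/2}\sum_{i=1}^nH^*(W_i)^T\psi(\varepsilon_i)\xrightarrow{d}\mathrm N(0,I_{p-1}).$$

*Moreover $\mathcal I^{-1}\hat{\mathcal I}\xrightarrow{p}I_{p-1}$, so that $n(\hat\vartheta-\vartheta_0)^T\hat{\mathcal I}(\hat\vartheta-\vartheta_0)\xrightarrow{d}\chi^2_{p-1}$.*

The next result shows that $\mathcal I$ remains the efficient information when $\tau\to0$.

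**Theorem 4** *Assume (C1)–(C5) and (2), and let $P_{n,0}$ be the law of the sample. For each $t\in\mathbb R^{p-1}$ and all large $n$, there is a law $P_{n,t}$ that satisfies (1) and (C2), has index parameter $\vartheta_0+(n\mathcal I)^{-1/2}t$, and obeys*

$$\log(dP_{n,t}/dP_{n,0})=t^TT_n-|t|^2/2+o_p(1)\quad\text{under }P_{n,0}.$$

By the convolution theorem (van der Vaart 1998, Chap. 8), no regular estimator has a more concentrated limit than $\hat\vartheta$. By Le Cam's third lemma, $\hat\vartheta$ is regular along these laws. Efficiency here refers to the model defined by the quantile restriction; the alternatives are not required to satisfy (C3).

*Remark 2* For a fixed model and level, $N\asymp n$ and $L\asymp1$. Hence (2) holds and

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathrm N(0,J_{\vartheta_0}\mathcal I^{-1}J_{\vartheta_0}^T).$$

Theorem 4 of Lv and Guo (2019) has a matrix $\Gamma$ in place of $\mathcal I$. It arises by replacing the rows of $u^*$ with $g_0'(X_j^T\beta_0)E(X_j\mid X_j^T\beta_0)^TJ_{\vartheta_0}$. The two matrices agree, for example, when the $X_j$ are independent and identically distributed and independent of everything else. We then recover their limit without a covariance model or known densities.

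In general $\Gamma\ge\mathcal I$. Equality fails if $m=1$, $X$ is uniform on the unit ball, $\beta_0=(1,0,\dots,0)^T$ and $f(0\mid x)\propto2+x_2$. In such cases no regular estimator can have covariance $\Gamma^{-1}$. Our design condition is not nested with theirs: we need a joint covariate density, but no lower bound or smoothness for it.

## 5 Limits on the quantile level

**Theorem 5** *Fix $p\ge2$, $d\ge2$, a number of visits $m$, a convergent sequence of levels $\tau\in(0,1/2]$, and a positive sequence $L$. Let $\check\beta$ be any estimator. In each case below, there is a sequence of models satisfying (C1)–(C5), with these levels and $\lambda/a\asymp L$, for which the stated conclusion holds.*

*(i) If $\min(N,NL^2)$ is bounded, then $\check\beta$ is not consistent.*

*(ii) If $N\to\infty$ and $L/(N^{d/2-1/4}\ell^{d+1})\to\infty$, then for some $A_n\to\infty$,*
$$\liminf_{n\to\infty}P\big(L\sqrt N\,|\check\beta-\beta_0|\ge A_n\big)\ge1/2 .$$

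Thus both exponents in (2) are optimal. When $L\asymp1$, Theorems 3 and 5 show that $n\tau\to\infty$ is necessary and sufficient, with no logarithmic gap. In case (ii) even the rate of Theorem 3 is lost. The boundary is the point at which the effective dimension $K$ of the link reaches $\sqrt N$.

## 6 Examples

Let $\beta_0$ be fixed and

$$Y_{ij}=g_1(X_{ij}^T\beta_0)+g_2(X_{ij}^T\beta_0)e_{ij},$$

with $g_1,g_2\in C^d[-1,1]$ and $g_2>0$. Given $W_i$, each $e_{ij}$ has distribution function $F$. Put $\sigma(t)=t\,dF^{-1}(t)/dt$. Assume that $\sigma>0$ and $t|\sigma'(t)|\le C\sigma(t)$ on $(0,3/4]$, which is the condition of Csörgő and Révész (1978).

In the *location case*, $g_2\equiv1$ and $\int g_1'(x^T\beta_0)^2d\mu>0$. In the *scale case*, $\int g_2'(x^T\beta_0)^2d\mu>0$.

**Corollary 1** *Let $\tau\to0$. Assume (C1), (C4), and that $\Sigma/\tau$ converges in probability. Then the conclusions of Theorem 3 hold in each of the following cases.*

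| Case | Lower tail | Order of $L$ | Levels |
|---|---|---|---|
| location | $\sigma(t)\asymp1$ (logistic) | $1$ | $n\tau\to\infty$ |
| scale | $\sigma(t)\asymp t^{-\xi}$, $\xi>0$ (Student) | $1$ | $n\tau\to\infty$ |
| location | normal | $\sqrt{\log(1/\tau)}$ | $n\tau\ge(\log n)^\gamma$, $\gamma>\frac{2}{2d-1}$ |
| location | $\sigma(t)\asymp t^{-\xi}$, $\xi>0$ | $\tau^\xi$ | $\tau\ge n^{-\gamma}$, $\gamma<\frac1{1+2\xi}$ |
| location | $\sigma(t)\asymp t^{-\xi}$, $\xi<0$ | $\tau^\xi$ | $\tau\ge n^{-\gamma}$, $\gamma<\frac{2d-1}{2d-1-4\xi}$ |

For uniform errors, $\xi=-1$ and the rate is $\sqrt{\tau/n}$, which is faster than root-$n$. With $d=2$, the critical level is $n^{-3/7}$.

By Theorem 5, each critical exponent in the table is optimal among models satisfying (C1)–(C5) with the same order of $L$. We do not claim optimality in the smaller location-scale model, where other quantile levels also carry information about $\beta_0$.

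## Appendix

Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We use the following conditions.

(C1) The law of $W$ is fixed and $1\le m\le C$. The measure $\mu$ has a bounded Lebesgue density $p_X$ that vanishes outside the open unit ball.

(C2) For an integer $d\ge2$, we have $g_0\in C^d[-1,1]$, $\lambda>0$, and $\|g_0^{(l)}\|_\infty\le C\lambda$ for $1\le l\le d$.

(C3) On $[-a,a]$, the conditional law of $\varepsilon_j$ has density $f_j(e\mid W)=(\tau/a)\phi_j(e/a\mid W)$. Here $c\le\phi_j\le C$, and $\phi_j(\cdot\mid W)$ has Lipschitz constant at most $C$.

(C4) The eigenvalues of $\Sigma(W)/\tau$ are at least $c$.

(C5) As $n\to\infty$, $\beta_0\to\beta_*\in\Theta$ and $g_0'/\lambda\to g_*'$ uniformly. Also $a\Lambda(W)/\tau\to\Phi_*(W)$ and $\Sigma(W)/\tau\to S_*(W)$ in probability.

Condition (C5) is automatic for a fixed model and level. Our construction commutes with rescaling of $Y$, so we take $a=1$ and $\lambda=L$ in the proofs of Theorems 1–4.

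Write $Q_0(x)=g_0(x^T\beta_0)$ and $\psi=\psi(\varepsilon)$. For a function $b$ of $W$, let $\|b\|^2=E|b(W)|^2$. For functions of $x$ this is the $L_2(\mu)$ norm. When studying a fold, we condition on the earlier folds and on the events already shown to have probability tending to one. From (2) and the definition of $K$,

$$\rho\asymp LK^{-d},\qquad K\ge c\ell^{2q+6},\qquad \rho\le CN^{-1/4}\ell^{-q-3},\qquad LM^{-d}=o(N^{-1/2}). \tag{3}$$

We use three standard facts.

(F1) Consider a class of subsets of a fixed event $B_0$, with VC dimension at most $v$. With probability at least $1-e^{-y}$, their empirical frequencies in $n$ observations differ uniformly from their probabilities by at most $C\{\sqrt{(v+y)P(B_0)/n}+y/n\}$. This combines Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996) with the inequality of Bousquet (2002).

(F2) Take $n$ independent copies of a positive semidefinite $v\times v$ matrix of norm at most $B$, whose mean has bounded norm. Their average differs from the mean by $O_p\{\sqrt{B\log(2v)/n}+B\log(2v)/n\}$ in operator norm (Tropp 2012).

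(F3) Let $b$ be a polynomial of degree less than $q$, and let $\|b\|_I$ be the supremum of $|b|$ on an interval $I$. Then $\|b\|_I\le(4|I|/|B|)^{q-1}\sup_B|b|$ for $B\subset I$ of positive length, and $\|b'\|_I\le2q^2\|b\|_I/|I|$. These are the inequalities of Remez and Markov (Borwein and Erdélyi 1995).

**Lemma 1** *Assume (C1), (C3) and $N\to\infty$. With probability tending to one, the following holds for all scales $k\le\sqrt N$ and all $(\beta,s)\in\mathcal N\times\mathcal S_k$, where $v(x)=Q_0(x)-s(x^T\beta)$.*

*(i) If $\|v\|_\infty\le C\sqrt{k/N}$, the pair passes at scale $k$.*

*(ii) Suppose that the pair passes at scale $k$. Let $A$ be a set in (a) or (b), with threshold $\theta_A$, and let $0\le\omega\le1$. If $v\le\omega$ throughout $A$, or $v\ge-\omega$ throughout $A$, then*
$$\int_A\min(|v|,1)\,d\mu\le C\{\theta_A+\omega\mu(A)\}.$$

*Proof* Put $\psi_j^\circ=\tau-I\{Y_j<s(X_j^T\beta),\ \varepsilon_j<1\}$. Then $\psi\{Y_j-s(X_j^T\beta)\}\le\psi_j^\circ$, with equality if $v(X_j)\ge-1$. By (C3), the quantity $\tau^{-1}E(\psi_j^\circ\mid W)$ has the sign of $v(X_j)$, and its modulus is of exact order $\min\{|v(X_j)|,1\}$.

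Fix $j$, $k$, the net points involved and, in case (b), the bin. Apply (F1) to the two classes of events

$$\{X_j\in A\}\qquad\text{and}\qquad\{X_j\in A,\ Y_j<s(X_j^T\beta),\ \varepsilon_j<1\}.$$

They are built from boundedly many positivity sets of finite-dimensional linear spaces. Their VC dimensions are $O(k)$ in case (a) and $O(1)$ in case (b). Furthermore, $P(\varepsilon_j<1\mid W)\le C\tau$, and by (C1) a bin has mass at most $C/k$.

The number of choices fixed above is polynomial in $N$, so we may take $y=C\ell$. It follows that $\mathbb P_1\sum_jI(X_j\in A)\psi_j^\circ$ differs from its mean by at most $C\theta_A/\sqrt\ell$, uniformly.

In (i), the mean is at most $C\mu(A)\sqrt{k/N}\le C\theta_A/\ell$ in modulus, so the pair passes. In (ii), if $v\le\omega$ on $A$, then

$$-\theta_A\le\mathbb P_1\sum_jI(X_j\in A)\psi_j^\circ\le\theta_A-c\int_A\min(|v|,1)\,d\mu+C\omega\mu(A).$$

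If $v\ge-\omega$ on $A$, the truncation has no effect there, and the same argument applies with the inequalities reversed. □

**Lemma 2** *Assume (C1). Let $\beta_n\to\beta_*$ and $\|z_n-z\|\to0$. Let $B_n(W)\to B(W)$ in probability, where these symmetric matrices have eigenvalues in $[c,C]$. Let $V_n\subset\mathcal R_{\beta_n}$ be closed subspaces whose distance from each element of $\mathcal R_{\beta_*}$ tends to zero. Then the $B_n$-weighted projection of $z_n$ on $V_n$ converges in norm to the $B$-weighted projection of $z$ on $\mathcal R_{\beta_*}$.*

*Proof* We first show that if $b\in L_2(\mu)$ is orthogonal to $\mathcal R_{\beta_*}$, then its ordinary projection on $\mathcal R_{\beta_n}$ tends to zero. By truncating and recentering, we may assume that $b$ is bounded.

Choose rotations $O_n\to I$ with $O_n\beta_*=\beta_n$. The image of $b\,d\mu$ under $x\mapsto x^T\beta_*$ is zero. Its image under $x\mapsto x^T\beta_n$ therefore has total variation at most

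$$\int|(bp_X)(O_nx)-(bp_X)(x)|\,dx\to0 .$$

That total variation is the $L_1(\mu)$ norm of the projection. The projection is bounded, so it also tends to zero in $L_2(\mu)$.

Now let $u_n$ and $u$ be the projections in the statement, and choose $\bar u_n\in V_n$ with $\bar u_n\to u$. The sequence $u_n-\bar u_n$ is bounded, and

$$c\|u_n-\bar u_n\|^2\le E(u_n-\bar u_n)^TB_n(z_n-\bar u_n)=E(u_n-\bar u_n)^TB(z-u)+o(1).$$

The functional $b\mapsto E\,b^TB(z-u)$ on $L_2(\mu)$ is represented by a function orthogonal to $\mathcal R_{\beta_*}$. By the first part, the right side tends to zero. □

Lemma 2 also applies to random sequences that converge in probability, by passing to almost surely convergent subsequences.

**Proof of Theorem 1** Let $s_K\in\mathcal S_K$ be the binwise Taylor approximation of $g_0$, and let $\beta^\circ$ be the net point nearest to $\beta_0$. Then

$$|Q_0(x)-s_K(x^T\beta^\circ)|\le CL(K^{-d}+N^{-q})\le C\rho .$$

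By Lemma 1(i), this pair passes at all scales $k\in[K,\sqrt N]$. Hence $\tilde K\le K$, and $(\tilde\beta,\tilde g)$ passes at scale $K$.

From now on, put $v(x)=Q_0(x)-\tilde g(x^T\tilde\beta)$ and $\delta=|\tilde\beta-\beta_0|$. Apply Lemma 1(ii) to $\{\tilde g(x^T\tilde\beta)>s_K(x^T\beta^\circ)\}$ and its complement. This gives

$$\int\min(|v|,1)\,d\mu\le C\ell\rho. \tag{4}$$

*The direction.* Choose a unit vector $e\perp\tilde\beta$ with $e^T\beta_0=\delta|\tilde\beta+\beta_0|/2$. Both vectors lie in $\Theta$, so $e^T\beta_0\ge c\delta$ by (C5). By (C2), there is $c_1>0$ such that $B=\{x:|g_0'(x^T\beta_0)|\ge c_1L\}$ has $\mu(B)\ge c_1$.

Translation is continuous in $L_1$. Hence, for a sufficiently small fixed $t>0$ and uniformly in $e$,

$$\int_B\min\{p_X(x),p_X(x+te)\}\,dx\ge c_1/2 .$$

Since $\|g_0''\|_\infty\le CL$, we may also take $t$ so small that, wherever this integrand is positive on $B$,

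$$|v(x+te)-v(x)|=|g_0(x^T\beta_0+te^T\beta_0)-g_0(x^T\beta_0)|\ge cL\delta .$$

The left side of (4) is therefore at least $c\min(L\delta,1)$. As $\ell\rho\to0$, we obtain $L\delta\le C\ell\rho$.

*The trimming.* Apply (F1) to single events and take a union bound. For every net direction and every $k\le M$, the empirical and true masses of each $k$-bin differ by at most $1/(2k\ell)$. The maximal light bins are disjoint, so $\mu(\chi=0)\le3/\ell$.

Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x^T\tilde\beta$. It has a bounded density. A bin $I$ that is not light has $\tilde\mu(I)\ge|I|/(2\ell)$. By (F3), every polynomial $b$ of degree less than $q$ then satisfies

$$\tilde\mu\{u\in I:|b(u)|\ge c\ell^{1-q}\|b\|_I\}\ge|I|/(4\ell). \tag{5}$$

*The link.* Put $b=\tilde g-s_K$, so that $v(x)=-b(x^T\tilde\beta)+O(\ell\rho)$. Each $K$-bin $I$ splits into at most $q$ intervals on which $b$ does not change sign. Lemma 1(ii) with $\omega=C\ell\rho$ gives

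$$\int_I\min(|b|,1)\,d\tilde\mu\le C\ell\rho/K .$$

If $I$ is not light, (5) yields $\|b\|_I\le C\ell^{q+1}\rho$. Then (F3) and (3) give $\|b'\|_I\le C\ell^{q+1}LK^{1-d}$. Finally, $\|s_K'-g_0'\|_\infty\le CLK^{1-d}$ and $|g_0'(x^T\tilde\beta)-g_0'(x^T\beta_0)|\le CL\delta$. Both remaining bounds follow because $d\ge2$. □

We record two consequences. By (3), $\|\chi v\|_\infty=o(N^{-1/4})$. By (5), for $b\in V$ and its restriction $b_I$ to an $M$-bin $I$,

$$\|b_I\|_\infty\le C\ell^qM^{1/2}\|b_I\|. \tag{6}$$

**Proof of Theorem 2** For $y\le1/2$, consider the number of observations in fold 2 with $\chi=1$ and $|\tilde\varepsilon_{ij}|\le y$. It has mean of exact order $Ny$ and variance $O(Ny)$. Chebyshev's inequality gives $h\asymp N^{-1/4}$.

Where $\chi(X_j)=1$, put $\bar\phi_j=\tau^{-1}E(D_{jj}\mid W)$. Elsewhere put $\bar\phi_j=\phi_j(0\mid W)$. Since $\tilde\varepsilon_j=\varepsilon_j+v(X_j)$, condition (C3) gives, where $\chi(X_j)=1$,

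$$\begin{aligned}
\bar\phi_j&=\phi_j(0\mid W)+O(h), & E(D_{jj}^2\mid W)&\le C\tau/h,\\
\tau^{-1}E(R_j\mid W)&=\bar\phi_jv(X_j)+o(N^{-1/2}), & E\{(R_j-\psi_j)^2\mid W\}&\le C\tau|v(X_j)|.
\end{aligned} \tag{7}$$

The $o(N^{-1/2})$ term is uniform, because it is $O(h\|\chi v\|_\infty)$. As $|R_j-\psi_j|\in\{0,1\}$, we also have $E(RR^T\mid W)=\Sigma+o(\tau)$ for complete subjects.

Let $B$ range over the at most $\ell$ events that a subject is complete and lies in a given cell. The entries of $\mathbb P_3I(B)D$ and $\mathbb P_3I(B)RR^T$, and the frequency of $B$, have variance $O(N^{-3/4})$. With probability tending to one, all of them are within $N^{-1/4}$ of their means.

On the retained cells, $\hat\Lambda/\tau$ and $\hat\Sigma/\tau$ are thus uniformly within $o(1)$ of $E(\Lambda/\tau\mid B)$ and $E(\Sigma/\tau\mid B)$. This gives the eigenvalue bounds, which also hold for the default values.

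Incomplete subjects and discarded cells have total probability $O(1/\ell)$. The events $B$ belong to a refinement of the chosen partition. The $L_2$ convergence now follows from (C5) and the martingale convergence theorem. □

**Proof of Theorem 3** *The limiting information.* By (C5), $\dot Q/L$ converges to the matrix $z_*$ with rows $g_*'(X_j^T\beta_*)X_j^TJ_{\vartheta_*}$. Put $\Omega_*=\Phi_*S_*^{-1}\Phi_*$, and let $u_*$ be the $\Omega_*$-weighted projection of $z_*$ on $\mathcal R_{\beta_*}$. Lipschitz functions are dense in $\mathcal R_{\beta_*}$, so Lemma 2 applies with $V_n=\mathcal R_{\beta_0}$. It gives

$$H^*/L\to H_*:=S_*^{-1}\Phi_*(z_*-u_*)\ \text{ in norm},\qquad \frac{\mathcal I}{\tau L^2}\to\mathcal I_*:=E(z_*-u_*)^T\Omega_*(z_*-u_*). \tag{8}$$

Suppose that $\mathcal I_*$ were singular. Then for some nonzero $e\perp\beta_*$, the function $g_*'(x^T\beta_*)x^Te$ would depend only on $x^T\beta_*$, $\mu$-almost everywhere. On $\{g_*'(x^T\beta_*)\ne0\}$, which has positive mass, $\mu$ would be carried by a graph. This contradicts (C1).

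The vector $T_n$ has identity covariance. Since $\psi$ is bounded and $E(|\psi|^2\mid W)\le C\tau$, each of its Lindeberg sums is at most

$$CE\big\{|H^*/L|^2I(|H^*/L|>c\sqrt N)\big\}.$$

This tends to zero by (8), so $T_n$ is asymptotically standard normal.

*The initial instrument.* By Theorem 1, $Z/L\to z_*$ in norm, in probability. The space $V$ lies in $\mathcal R_{\tilde\beta}$ and approximates every Lipschitz element of $\mathcal R_{\beta_*}$. Let $\bar u$ be the population $\hat\Omega$-weighted projection of $Z$ on $V$. Theorem 2 and Lemma 2 give $\|\bar u/L-u_*\|=o_p(1)$.

By (6), any orthonormal basis $(e_l)$ of $V$ satisfies $\sum_le_l(x)^2\le C\ell^{2q}M$. By (F2), the Gram matrix in Step 1 has eigenvalues bounded below. The vector with entries $\mathbb P_4e_l^T\hat\Omega(Z-\bar u)$ has mean zero and second moment $O(\ell^{2q}ML^2/n)=o(L^2)$. Hence $\|\hat u-\bar u\|=o_p(L)$ and $\|H_0/L-H_*\|=o_p(1)$.

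Define $\langle b_1,b_2\rangle=E\{b_1^T\operatorname{diag}(\bar\phi_j)b_2\}$. The associated norm is equivalent to $\|\cdot\|$. Let $\Pi$ be the corresponding projection on $V$. The $\Phi_*$-weighted projection of $H_*$ on $\mathcal R_{\beta_*}$ is zero, so Lemma 2 also gives $\|\Pi H_0\|=o_p(L)$.

*The corrections.* Define a self-adjoint operator $G$ on $V$ by $\langle b,Gw\rangle=\mathbb P_4b^TDw$. It is an average of positive semidefinite operators with mean $I$ and norm at most $C\ell^{2q}M/(\tau h)$. Since $M/(Nh)\asymp N^{-1/8}$, (F2) shows that

$$\|I-G^{-1}\|_{\rm op}\le N^{-1/18}$$

with probability tending to one. Work with one column, and define $\nu_t\in V$ by

$$\langle b,\nu_t\rangle=\mathbb P_{4+t}b^TDH_{t-1}-\langle b,H_{t-1}\rangle .$$

Step 2 then reads

$$\Pi H_t=(I-G^{-1})\Pi H_{t-1}-G^{-1}\nu_t,\qquad (I-\Pi)H_t=(I-\Pi)H_0 . \tag{9}$$

If $b$ is determined by the earlier folds, then $\langle b,\nu_t\rangle$ has conditional mean zero. By (7), its conditional variance is at most

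$$C(Nh)^{-1}E\sum_jb(X_j)^2H_{t-1,j}^2. \tag{10}$$

Summing (10) over an orthonormal basis gives $\|\nu_t\|=o_p(\|H_{t-1}\|)$. By (8), (9) and induction,

$$\|H_t-H^*\|=o_p(L),\qquad t\le5. \tag{11}$$

Now let $b_0\in V$ be determined by fold 1, with $\|b_0\|_\infty\le N^{-1/4}$. Iterating (9),

$$\langle H_5,b_0\rangle=\langle(I-G^{-1})^5\Pi H_0,b_0\rangle-\sum_{t=1}^5\langle\nu_t,b_t\rangle,\qquad b_t=G^{-1}(I-G^{-1})^{5-t}b_0 .$$

Because $D$ is diagonal, $G$ acts separately on each $M$-bin. Hence

$$\|(b_t)_I\|\le C\|(b_0)_I\|\le CM^{-1/2}N^{-1/4},$$

and (6) gives $\|b_t\|_\infty\le C\ell^qN^{-1/4}$. Each $b_t$ is determined by folds 1–4, so (10) yields

$$\langle H_5,b_0\rangle=O_p\{LN^{-1/4}(N^{-5/18}+\ell^qN^{-3/8})\}=o_p(LN^{-1/2}). \tag{12}$$

*The final equations.* Let $s_M\in\mathcal S_M$ be the binwise Taylor approximation of $g_0$. Put

$$b_0(x)=\chi(x)(s_M-\tilde g)(x^T\tilde\beta),\qquad \zeta=\vartheta_0-\tilde\vartheta .$$

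Then $b_0\in V$. By Theorem 1 and (3), both $\|b_0\|_\infty$ and $\|Z\zeta\|_\infty$ are $o(N^{-1/4})$. Taylor's formula gives

$$\|\chi v-Z\zeta-b_0\|_\infty\le C\{LM^{-d}+L\delta^2+L\delta\ell^{q+1}/K\}=o(N^{-1/2}). \tag{13}$$

The last step uses (3), together with the bound $C\ell^{q+2}(NK)^{-1/2}$ for the last two terms.

Consider $\mathbb P_{10}H_5^T(R-DZ\zeta-\psi)$, recalling that the rows of $H_5$ vanish where $\chi=0$. By (7), (12) and (13), its conditional mean is

$$\langle H_5,b_0\rangle+o_p(LN^{-1/2})=o_p(LN^{-1/2}).$$

By (7), its conditional variance is at most

$$CN^{-1}\|H_5\|^2\big(\|\chi v\|_\infty+\|Z\zeta\|_\infty^2/h\big)=o_p(L^2/N).$$

By (11), we also have $\mathbb P_{10}(H_5-H^*)^T\psi=o_p(LN^{-1/2})$. Next, (7), (11) and the definition of $u^*$ give

$$\mathbb P_{10}H_5^TDZ=\langle H_5,Z\rangle+o_p(L^2)=\tau^{-1}E(H^{*T}\Lambda\dot Q)+o_p(L^2)=\mathcal I/\tau+o_p(L^2).$$

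This proves the assertion about $\hat{\mathcal I}$. It also shows that the solution in Step 3 equals

$$\vartheta_0+\mathcal I^{-1}\tau\,\mathbb P_{10}H^{*T}\psi+o_p(L^{-1}N^{-1/2}).$$

Averaging over the ten shifts completes the proof. □

**Proof of Theorem 4** Choose smooth functions $u_n$ on $[-1,1]$ with $u_n(x^T\beta_*)\to u_*$ in norm. Let $B_n\ge1$ bound their $C^d$ norms. We may let $B_n$ grow so slowly that

$$B_n\{|\beta_0-\beta_*|+(NL^2)^{-1/2}\}+B_n^2N^{-1/2}\to0 .$$

Put $\alpha=L\sqrt N(n\mathcal I)^{-1/2}t$, which is bounded by (8). Let $\beta_t$ correspond to $\vartheta_0+\alpha/(L\sqrt N)$, and let $g_t=g_0-N^{-1/2}u_n\alpha$. This link satisfies (C2). The shift $\Delta(x)=g_t(x^T\beta_t)-Q_0(x)$ obeys

$$\|\Delta\|_\infty\le CB_nN^{-1/2},\qquad\|\sqrt N\Delta-(z_*-u_*)\alpha\|\to0 .$$

Define

$$\gamma(W)=-\big[E\{\psi(\varepsilon-\Delta)\psi^T\mid W\}\big]^{-1}E\{\psi(\varepsilon-\Delta)\mid W\}.$$

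By (C3) and (C4), $\gamma=\Sigma^{-1}\Lambda\Delta+O(|\Delta|^2)$. Hence $\|\gamma\|_\infty\to0$ and $\|\sqrt N\gamma-H^*\alpha/L\|\to0$.

Multiply the law of each subject by $1+\psi^T\gamma$, which is positive and has conditional mean one. By the choice of $\gamma$, the vector $\psi(\varepsilon-\Delta)$ has conditional mean zero under the new law. This is (1) with parameters $(g_t,\beta_t)$.

Under $P_{n,0}$ we have $\sum_i\psi_i^T\gamma_i=t^TT_n+o_p(1)$. The sum $\sum_i(\psi_i^T\gamma_i)^2$ has mean $|t|^2+o(1)$ and variance $O(\|\gamma\|_\infty^2)$. Expanding the logarithm gives the result. □

**Proof of Theorem 5** Let the $nm$ observations be independent, with covariates uniform on the unit ball. Each observation is *informative* with probability $2\tau$, independently of its covariate. Otherwise its response is the constant $3L+10$. Below, $\eta$ is standard normal with density $\varphi$, and $a=1$.

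(i) Let the informative responses be $Lx^T\beta+\eta$, where $\beta$ is one of two fixed points of $\Theta$. Then (1) and (C1)–(C5) hold. If $N\le C$, the probability of having no informative observation is bounded away from zero for large $n$. If $NL^2\le C$, the Kullback–Leibler divergence between the two samples is bounded. In both cases their total variation distance stays away from one, so no estimator is consistent at both points.

(ii) We use two priors with matching moments, as in Lepski et al. (1999).

*The links.* Let $A=A_n\le\ell$ tend to infinity so slowly that $A^{4d+1/2}N^{d/2-1/4}\ell^{d+1}=o(L)$. For a large constant $C_1$, put

$$w^2=A/\sqrt N,\qquad k=\lceil\ell\rceil,\qquad K_1=\lceil C_1Ak\sqrt N\rceil,\qquad r=A^{-3}/K_1 .$$

Divide $[-1,1)$ into $2K_1$ intervals of equal length. On the $l$th interval, take a smooth bump $\upsilon_l$ with values in $[0,1]$. It equals one at distance at least $r$ from the endpoints and has $\|\upsilon_l^{(j)}\|_\infty\le Cr^{-j}$ for $j\le d$. The *core* of an interval consists of the points at distance at least $2r$ from its endpoints.

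For $\theta_l\in\pi w\{0,\dots,k\}$, define

$$b_\theta=\sum_l\theta_l\upsilon_l,\qquad g_\theta(u)=Lu+b_\theta(u),\qquad \beta_\pm=L^{-1}\big(\sqrt{L^2-w^4},\ \pm w^2,\ 0,\dots,0\big)^T .$$

By the choice of $A$, we have $wkr^{-d}=o(L)$. Hence $\|b_\theta^{(j)}\|_\infty=o(L)$ for $1\le j\le d$, and $|x^T\beta_\pm-x_1|\le2w^2/L\le r$.

*The laws.* Let $U_x(y)=y+w^2x_2\cos(y/w)$. Then $U_x'=1+O(w)$ and $|U_x''|\le1$. Under the reference law $P_\theta$, the informative responses are

$$Y=\sqrt{L^2-w^4}\,x_1+U_x\{b_\theta(x_1)+\eta\}.$$

Since $U_x$ is increasing, the conditional $\tau$-quantile is obtained by setting $\eta=0$. Under $P_\theta^\pm$, add to each informative response the shift

$$\Delta_\pm(x)=w^2x_2\big[\pm1-\cos\{b_\theta(x_1)/w\}\big]+b_\theta(x^T\beta_\pm)-b_\theta(x_1).$$

The conditional $\tau$-quantile then equals $g_\theta(x^T\beta_\pm)$.

The informative error density is $\varphi(\eta)/U_x'$, and its logarithmic derivative is $-(\eta+U_x''/U_x')/U_x'$. So it is Lipschitz, bounded below on $[-1,1]$, and has bounded Fisher information for location. Its value at zero tends uniformly to $\varphi(0)$. Also $\Sigma/\tau=(1-\tau)I$. Thus every sequence of laws $P_\theta^\pm$ satisfies (C1)–(C5).

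*The priors.* Let the $\theta_l/(\pi w)$ be independent $\mathrm{Binomial}(k,1/2)$ variables. Condition them to be even for the sign $+$ and odd for the sign $-$. Then $\Delta_\pm(x)=0$ whenever $x_1$ lies in a core. The remaining region has probability $O(A^{-3})$, and $|\Delta_\pm|\le Cw^2$ there.

By the bound on the Fisher information, the squared Hellinger distance between the samples under $P_\theta^\pm$ and $P_\theta$ is at most

$$CNA^{-3}w^4=C/A\to0 .$$

It remains to compare the even and odd mixtures of $P_\theta$. Condition on the covariates and on which observations are informative. Inverting the known map $U_x$ reduces the informative data to $b_\theta(x_1)+\eta$. In the $l$th interval, a sufficient statistic has law $\mathrm N(\theta_l\sqrt{n_l},1)$, where $n_l$ is the sum of $\upsilon_l(x_1)^2$ over the informative observations. By Bernstein's inequality, $\max_ln_l\le CN/K_1$ with probability tending to one.

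Put $t_l=\pi w\sqrt{n_l}$. The two mixture densities of this statistic differ by $2^{1-k}$ times a $k$th difference of $\varphi$ with step $t_l$. Since $\|\varphi^{(k)}\|_1\le\sqrt{k!}$, their total variation distance is at most $(t_l\sqrt k/2)^k$. We have $t_l^2k\le C/C_1$, so this is at most $1/N$ when $C_1$ is large. Summing over the intervals gives $2K_1/N\to0$.

The mixtures of $P_\theta^+$ and $P_\theta^-$ are therefore asymptotically indistinguishable, while $|\beta_+-\beta_-|=2A/(L\sqrt N)$. For each $n$, some law in one of the mixtures gives $\check\beta$ an error of at least $A/(L\sqrt N)$ with probability at least $1/2-o(1)$. □

**Proof of Corollary 1** Model (1) holds with $g_0=g_1+F^{-1}(\tau)g_2$. Take $a=c_0\sigma(\tau)$ for a small constant $c_0$. The assumption on $\sigma$ gives $\sigma(t)\asymp\sigma(\tau)$ on $[\tau/2,3\tau/2]$.

For $|e|\le a$, the level $t=F\{F^{-1}(\tau)+e/g_2\}$ lies in that interval, and $f_j(e\mid W)=t/\{g_2\sigma(t)\}$. This is of exact order $\tau/a$, and its derivative in $e$ is $O(\tau/a^2)$. Hence (C3) holds, with $\phi_j(0\mid W)=c_0/g_2(X_j^T\beta_0)$.

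In the location case, $g_0'$ is fixed and $L\asymp1/\sigma(\tau)$. For normal errors, $\sigma(\tau)\asymp\{\log(1/\tau)\}^{-1/2}$. In the scale case with $\xi>0$, we have $\lambda\asymp|F^{-1}(\tau)|\asymp\tau^{-\xi}$, and $g_0'/\lambda$ converges uniformly to a multiple of $g_2'$.

Thus (C2) and (C5) hold, and $L$ has the order shown in the table. Substituting each row gives (2). □

## References

Aghbalou, A., Portier, F., Sabourin, A., Zhou, C. (2024). Tail inverse regression: Dimension reduction for prediction of extremes. *Bernoulli*, 30, 503–533.

Ai, C., Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica*, 71, 1795–1843.

Borwein, P., Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. New York: Springer.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

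Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60, 567–596.

Chen, X., Pouzo, D. (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. *Journal of Econometrics*, 152, 46–60.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, 33, 806–839.

Csörgő, M., Révész, P. (1978). Strong approximations of the quantile process. *The Annals of Statistics*, 6, 882–894.

Davies, P. L., Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *The Annals of Statistics*, 29, 1–65.

Dümbgen, L., Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13, 519–533.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

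Liang, K. Y., Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73, 13–22.

Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

Luo, W., Li, B., Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics*, 42, 382–412.

Lv, J., Guo, C. (2019). Quantile estimations via modified Cholesky decomposition for longitudinal single-index models. *Annals of the Institute of Statistical Mathematics*, 71, 1163–1199.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, 44, 1234–1268.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

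Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and semiparametric methods in econometrics and statistics*. Cambridge: Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wang, N., Carroll, R. J., Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *Journal of the American Statistical Association*, 100, 147–157.

Xu, W., Wang, H. J., Li, D. (2022). Extreme quantile estimation based on the tail single-index model. *Statistica Sinica*, 32, 893–914.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, 13, 768–774.

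Zhao, W., Lian, H., Liang, H. (2017). GEE analysis for longitudinal single-index quantile regression. *Journal of Statistical Planning and Inference*, 187, 78–102.
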